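\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bQ}{\widehat{\mathcal Q}}
\newcommand{\base}{\mathfrak B}
\newcommand{\baseL}{\mathfrak B_{\mathrm L}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\HA}{\mathcal H_A}
\newcommand{\HB}{\mathcal H_B}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\TA}{{T_A}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
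\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\newcommand{\trn}[1]{\lVert #1\rVert_{1}}
\newcommand{\sch}[1]{\lVert #1\rVert_{\otimes}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries Almost every quantum state is a mixture of states over time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cone $\bQ$ generated by states over time (stotes) contains the separable states and has an NP-hard membership problem. We ask how much of the ordinary state space it contains. As $d\to\infty$, all but a vanishing fraction of the density operators on $\mathbb C^d\otimes\mathbb C^d$ are mixtures of five stotes, although only a vanishing fraction are single stotes. For a random state with an $s$-dimensional environment, membership in $\bQ$ has a sharp threshold at $s=d$, whereas the known partial-transpose criterion applies only beyond $s=4d^2$. If $s/d\to c$, the trace-norm distance to the mixtures of stotes tends to $2\max\{0,1-\sqrt c\}$, and for $c>1$ membership is exact. The tensor powers of any state with positive conditional entropy approach the cone exponentially fast, and no condition on $H(A)$, $H(B)$ and $H(AB)$ extends this to negative conditional entropy. The main tool is an explicit spectral criterion for membership, proved by a noncommutative Khintchine argument. We also show that every undistillable state lies in $\bQ$, and that a state outside the cone can have all its high tensor powers inside.
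\end{abstract}

\section{Introduction}

\subsection{States over time and spatial correlations}

Any joint distribution of two classical variables can be explained by letting the first cause the second. The quantum form of such an explanation is a \emph{state over time} (stote) \cite{FJV15,FP22},
\[
Q_{\rho,\cE}=(\rho\otimes\one_B)\star J_\cE,\qquad X\star Y=\tfrac12(XY+YX),
\]
built from an input state $\rho$ and the Jamio{\l}kowski operator of a channel $\cE\colon A\to B$. Some bipartite density operators have this form and others do not \cite{SNR24}. If a hidden classical label may select both $\rho$ and $\cE$, one obtains the convex hull $\base$ of the stotes. It is the trace-one base of the cone $\bQ$ of Hoogsteder-Riera, Calsamiglia and Winter \cite{HCW26}.

Hoogsteder-Riera \cite{Hoo26a} proved that membership in $\bQ$ is NP-hard. Separable states enter that proof twice. A linear copy of the separable cone is a face of $\bQ$, and the separable states themselves lie in $\bQ$ and supply its inner ball. The second fact suggests our question: \emph{how much of the ordinary state space lies in $\bQ$, and how mixed must a state be to lie there?}

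Song and Parzygnat \cite{SP25} characterize the density operators that are single stotes, and prove that these include all states with positive partial transpose (PPT). For the cone, the closest work is \cite{Hoo26b}. It gives convergent semidefinite hierarchies and an exact test for binary classical outputs. It also computes the boundary of $\bQ$ on isotropic states, which shows that the states in $\bQ$ form a set strictly between the PPT states and all states. Since the PPT states have vanishing relative volume in high dimension \cite{Aub12}, these results leave open whether a typical state belongs to $\bQ$.

If the input may be entangled with a memory, every density operator has a temporal realization \cite{GBB26,Lie26}. Lie \cite{Lie26} characterizes such realizations by a block-matrix test, and separates classical from quantum memory on a non-Hermitian two-qubit family. In these terms, we ask for which density operators the quantum memory can be dispensed with.

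\subsection{Main results and proof outline}

Write $a=\dim\HA$ and $b=\dim\HB$. A \emph{random state with environment dimension $s$} is the $AB$ marginal of a uniformly random unit vector in $\HA\otimes\HB\otimes\mathbb C^s$. For $s=ab$, its law is the normalized volume on the set of states \cite{ZS01}.
\begin{itemize}
\item \emph{Sharp threshold.} Let $a,b\to\infty$ with $a=o(b^2)$ and $s/b\to c$. The distance from a random state to $\base$ tends to $2\max\{0,1-\sqrt c\}$, and for $c>1$ the state lies in $\base$ with probability tending to one (Theorem~\ref{thm:threshold}). For $a=b=d$ the threshold is $s=d$. It is $4d^2$ for PPT \cite{Aub12} and at least of order $d^3$ for separability \cite{ASY14}.
\item \emph{Five stotes.} For $a=b\to\infty$, all but a vanishing fraction of states are mixtures of five stotes and are not single stotes (Theorem~\ref{thm:five}).
\item \emph{Conditional entropy.} If $H(A|B)_\omega>0$, then $\omega^{\otimes n}$ is exponentially close to $\base$. If the distillable entanglement exceeds $H(A)/2$, the distance tends to its maximal value $2$ (Theorem~\ref{thm:entropy}). Zero conditional entropy is the optimal entropic threshold (Corollary~\ref{cor:optimal}), although individual states below it can lie in the cone (Example~\ref{ex:negative}).
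\item \emph{Undistillability and activation.} Every undistillable state lies in $\base$ (Proposition~\ref{prop:undistillable}). Some two-qubit states outside $\base$ have all sufficiently high tensor powers exactly in $\base$ (Corollary~\ref{cor:activation}).
\end{itemize}

The threshold, entropy and activation results rest on one inequality. For a Hermitian operator $X$ of trace one with positive definite marginals $\alpha$ on $A$ and $\beta$ on $B$, Theorem~\ref{thm:criterion} states that
\begin{equation}\label{eq:preview}
\sqrt{\mu(X)^2+\kappa(X)^2}+\sqrt{2\op{\alpha}}\le1
\quad\Longrightarrow\quad X\in\base .
\end{equation}
Here $\mu$ is Beigi's quantum maximal correlation \cite{Bei13}, and $\kappa^2$ is at most $2^{-H(A|B)}$ when $X$ is a state and $X,\alpha,\beta$ are proportional to projections. Both are norms of explicit matrices. Thus, despite worst-case hardness, a spectral test certifies membership of random states down to the true threshold.

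\paragraph{Main ideas of the proof.} A stote with pure input $\psi$ sees only one block row of $J_\cE$. We fix the output state to be $\beta$. The rest of that row is then described by an essentially arbitrary contraction that annihilates $\psi$. We take $\psi$ to be a superposition of the eigenvectors of $\alpha$ with random phases. The mixture equals $X$ when the contraction, as a function of the phases, has prescribed first Fourier coefficients. Finding a bounded operator-valued function with such coefficients is the dual form of the noncommutative Khintchine inequality \cite{LP91}. We use the truncation method of Haagerup and Musat \cite{HM07}, keeping the row and column norms separate so that no constant is lost when one of them is small. A second iteration makes the contraction annihilate $\psi$. For random states $\mu$ is small, and for tensor powers $\kappa$ is small.

\subsection{Definitions, notation, and basic identities}\label{sec:notation}

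Operators on one factor are identified with their extensions by the identity. We write $P_\psi=\ket\psi\bra\psi$ and $Y_{\psi\chi}=(\bra\psi\otimes\one)Y(\ket\chi\otimes\one)$. The Choi matrix is $C_\cE=\sum_{ij}\ket i\bra j\otimes\cE(\ket i\bra j)$, and $J_\cE=C_\cE^\TA$. An operator $C$ is the Choi matrix of a channel exactly when $C\succeq0$ and $\Tr_B[C]=\one$. The maximally entangled state of Schmidt rank $d$ is $\Phi_d$, and $S$ is the swap. Entropies are in bits, with $H(A|B)=H(AB)-H(B)$. The trace-norm distance to a set is $\dist_1$. Besides the usual norms we use the largest operator Schmidt coefficient,
\[
\sch Y=\max\bigl\{|\Tr[Y(M\otimes N)]|:\hs M=\hs N=1\bigr\}\le\hs Y .
\]

It is convenient to use left products as well as Jordan products:
\[
\base=\conv\{\rho\star J_\cE\},\qquad \baseL=\conv\{\rho J_\cE\}.
\]
Both sets are compact, are generated by pure inputs, contain the product states, and are invariant under local unitaries. Every Hermitian element of $\baseL$ lies in $\base$, since $\rho\star J_\cE$ is the Hermitian part of $\rho J_\cE$. Tensor products of elements of $\baseL$ belong to $\baseL$ for the joint system. Membership is also preserved when $\HA$ and $\HB$ are embedded in larger spaces: a channel on the range of a projection $\Pi$ extends as $Y\mapsto\cE(\Pi Y\Pi)+\Tr[\Pi^\perp Y]\sigma$, for any state $\sigma$.

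For operators $M,M'$ on $A$ we have $(MYM')^\TA=M'^{\,T}Y^\TA M^T$. If $X$ is Hermitian and $\alpha=\Tr_B[X]\succ0$, the solution of the Lyapunov equation gives, as in \cite{SP25,HCW26},
\begin{equation}\label{eq:lyapunov}
X=\alpha\star C^\TA,\qquad \Tr_B[C]=\one,\qquad\text{where}\quad
C=2\int_0^\infty e^{-t\alpha^T}X^\TA e^{-t\alpha^T}\,dt .
\end{equation}

\section{Channel completion and a witness bound}

The operator $C$ in \eqref{eq:lyapunov} need not be positive. We first show that it may still agree with a Choi matrix on the part seen by a given input. We then prove the bound behind all our non-membership results.

\begin{lemma}[channel completion]\label{lem:completion}
Let $C$ be Hermitian with $\Tr_B[C]=\one$, and let $\Pi$ be a projection on $A$. Put $C_{00}=\Pi C\Pi$ and $C_{01}=C_{10}^\dagger=\Pi C\Pi^\perp$. Suppose that $C_{00}$ is positive definite on $\operatorname{ran}\Pi\otimes\HB$ and that
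\begin{equation}\label{eq:completion}
\op{\Tr_B[C_{10}C_{00}^{-1}C_{01}]}\le1 .
\end{equation}
Then there is a channel $\cE$ such that $\rho J_\cE=\rho\,C^\TA$ whenever $\rho^T$ is supported in $\operatorname{ran}\Pi$.
\end{lemma}

\begin{proof}
Let $\Sigma=C_{10}C_{00}^{-1}C_{01}$, and replace the block $\Pi^\perp C\Pi^\perp$ by $\Sigma+(\Pi^\perp-\Tr_B[\Sigma])\otimes\one/b$. The new matrix is positive semidefinite by the Schur complement criterion, and its partial trace is still $\one$. It is therefore a Choi matrix $C_\cE$ with $C_\cE\rho^T=C\rho^T$. Take the partial transpose.
\end{proof}

\begin{proposition}[undistillable states]\label{prop:undistillable}
Let $\omega$ be a state with $\bra v\omega^\TA\ket v\ge0$ for every $v$ of Schmidt rank at most two. Then $\omega\in\base$. In particular, every undistillable state lies in $\base$.
\end{proposition}

\begin{proof}
Since $\base$ is closed, we may mix $\omega$ with a little of the maximally mixed state. We then have $\alpha\succ0$ and strict inequality for $v\ne0$. Invertible local operators preserve Schmidt rank, so the operator $C$ of \eqref{eq:lyapunov} is also strictly positive on these vectors. For orthonormal $\psi,\chi$, its compression to $\operatorname{span}\{\psi,\chi\}\otimes\HB$ is therefore positive definite. Hence
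\[
\Tr[C_{\chi\psi}C_{\psi\psi}^{-1}C_{\psi\chi}]\le\Tr[C_{\chi\chi}]=1 .
\]
Thus Lemma~\ref{lem:completion} applies to every rank-one projection, and each $P_\psi\star C^\TA$ is a stote. The spectral decomposition of $\alpha$ writes $\omega=\alpha\star C^\TA$ as a mixture of these. The last claim holds because a state violating the hypothesis is distillable \cite{HHH98}.
\end{proof}

\begin{lemma}[witness bound]\label{lem:witness}
Let $X\in\base$ and $\alpha=\Tr_B[X]$.
\begin{itemize}
\item[(i)] If $K$ is Hermitian and $K=\Pi K\Pi$ for a projection $\Pi$ on $A$, then
\[
\Tr[KX]\le\sqrt{\Tr[\Pi]}\ \max_{\norm\psi=\norm\phi=1}\norm{K^\TA(\psi\otimes\phi)} .
\]
\item[(ii)] If $X$ is a mixture of $m$ stotes, then $\trn{X^\TA}^2\le m\,a\Tr[\alpha^2]$.
\end{itemize}
\end{lemma}

\begin{proof}
With $C=C_\cE$ we have $\Tr[KQ_{\rho,\cE}]=\operatorname{Re}\Tr[(C^{1/2}\Pi^T)(K^\TA\rho^TC^{1/2})]$. Cauchy--Schwarz and $\Tr_B[C]=\one$ give
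\begin{equation}\label{eq:cs}
|\Tr[KQ_{\rho,\cE}]|^2\le\Tr[\Pi]\,\Tr[(K^\TA)^2\rho^TC\rho^T].
\end{equation}
For pure $\rho$, the operator $\rho^TC\rho^T$ is a product state. This proves (i).

In general, $\rho^TC\rho^T$ is positive with trace $\Tr[\rho^2]$. Taking $\Pi=\one$ and maximizing over $\op{K^\TA}\le1$ gives $\trn{Q_{\rho,\cE}^\TA}^2\le a\Tr[\rho^2]$. For a mixture with weights $p_k$ and inputs $\rho_k$, it follows that $\trn{X^\TA}^2\le ma\sum_kp_k^2\Tr[\rho_k^2]\le ma\Tr[\alpha^2]$.
\end{proof}

\section{A spectral criterion for membership}

In this section $X$ is Hermitian with trace one and positive definite marginals $\alpha,\beta$. Define
\[
\widehat T=\alpha^{-1/2}X\beta^{-1/2},\qquad
T=\widehat T-\alpha^{1/2}\otimes\beta^{1/2}=\alpha^{-1/2}(X-\alpha\otimes\beta)\beta^{-1/2},
\]
\[
\mu(X)=\sch T,\qquad
\kappa(X)=\op{\Tr_B[T^\dagger T]}^{1/2},\qquad
\hat\kappa(X)=\op{\Tr_B[\widehat T^\dagger\widehat T]}^{1/2}.
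\]
Both marginals of $X-\alpha\otimes\beta$ vanish, so
\begin{equation}\label{eq:orthogonal}
\Tr_A[\alpha^{1/2}T]=0,\qquad\Tr_B[T\beta^{1/2}]=0 .
\end{equation}
For $t\ge0$, replacing $X$ by $tX+(1-t)\alpha\otimes\beta$ keeps the marginals and multiplies $\mu$ and $\kappa$ by $t$. The statements about $\mu$ in the next lemma are due to Beigi \cite{Bei13}.

\begin{lemma}[properties of the parameters]\label{lem:parameters}
For a state $\omega$ with positive definite marginals $\alpha,\beta$:
\begin{itemize}
\item[(i)] $\max\{\kappa(\omega)^2,\op\alpha\}\le\hat\kappa(\omega)^2\le\op\omega\op\alpha\op{\alpha^{-1}}\op{\beta^{-1}}$;
\item[(ii)] $\mu(\omega^{\otimes n})=\mu(\omega)\le1$ and $\hat\kappa(\omega^{\otimes n})=\hat\kappa(\omega)^n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:orthogonal}, $\Tr_B[\widehat T^\dagger\widehat T]=\Tr_B[T^\dagger T]+\alpha$. For the upper bound, use $\omega\alpha^{-1}\omega\preceq\op{\alpha^{-1}}\op\omega\,\omega$ and $\Tr_B[\beta^{-1/2}\omega\beta^{-1/2}]\preceq\op{\beta^{-1}}\alpha$.

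(ii) Cauchy--Schwarz in the state $\omega$ gives $|\Tr[\omega(M\alpha^{-1/2}\otimes\beta^{-1/2}N)]|\le\hs M\hs N$, that is, $\sch{\widehat T}\le1$. By \eqref{eq:orthogonal}, the operator Schmidt coefficients of $\widehat T$ are $1$ together with those of $T$. So $\mu\le1$ is the second largest. Both tensor identities follow because $\omega^{\otimes n}$ corresponds to $\widehat T^{\otimes n}$.
\end{proof}

Let $z_1,\dots,z_a$ be independent uniform cube roots of unity. Then $\E[z_i\bar z_jz_k\bar z_l]$ equals one if the multisets $\{i,k\}$ and $\{j,l\}$ agree, and zero otherwise. In particular, the functions $z_i\bar z_j$ with $i\ne j$ are orthonormal, as are the functions $z_i$. For a tuple $x$ of linear maps $x_1,\dots,x_a$ from $\HA$ to a finite-dimensional Hilbert space $\cK$, put
\[
\nu(x)^2=\Bigl\lVert\sum_ix_i^\dagger x_i\Bigr\rVert_{\mathrm{op}}
+\Bigl\lVert\sum_ix_ix_i^\dagger\Bigr\rVert_{\mathrm{op}} .
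\]
The following proof is the argument of Haagerup and Musat \cite{HM07}, with the two norms kept separate.

\begin{lemma}[Khintchine lifting]\label{lem:lifting}
There are maps $U_z\colon\HA\to\cK$ with $\op{U_z}\le\nu(x)$ for all $z$ and $\E[z_iU_z]=x_i$ for all $i$.
\end{lemma}

\begin{proof}
Assume $\nu=\nu(x)>0$. Put $\Sigma=\sum_ix_i^\dagger x_i$, $\Sigma'=\sum_ix_ix_i^\dagger$ and $Y=\sum_i\bar z_ix_i$. Then $\E[z_iY]=x_i$, and
\[
\E[(Y^\dagger Y)^2]=\Sigma^2+\sum_{i\ne j}x_i^\dagger x_jx_j^\dagger x_i
\preceq\Sigma^2+\sum_ix_i^\dagger\Sigma'x_i\preceq\nu^2\Sigma .
\]
Similarly, $\E[(YY^\dagger)^2]\preceq\nu^2\Sigma'$. Write $Y=Y_0+Y_1$, where $Y_0$ is obtained by replacing each singular value $t$ of $Y$ with $\min\{t,\nu/2\}$. Since $t-\nu/2\le t^2/(2\nu)$, we have
\[
\E[Y_1^\dagger Y_1]\preceq\frac{\E[(Y^\dagger Y)^2]}{4\nu^2}\preceq\frac\Sigma4,
\qquad\E[Y_1Y_1^\dagger]\preceq\frac{\Sigma'}4 .
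\]
Let $x_i'=x_i-\E[z_iY_0]=\E[z_iY_1]$. Bessel's inequality gives $\sum_i(x_i')^\dagger x_i'\preceq\E[Y_1^\dagger Y_1]$ and $\sum_ix_i'(x_i')^\dagger\preceq\E[Y_1Y_1^\dagger]$. Thus $\op{Y_0}\le\nu/2$ and $\nu(x')\le\nu/2$. Repeat with $x'$ in place of $x$, and sum the geometric series of truncated maps.
\end{proof}

\begin{theorem}[membership criterion]\label{thm:criterion}
If $\sqrt{\mu(X)^2+\kappa(X)^2}+\sqrt{2\op\alpha}\le1$, then $X\in\baseL$, and hence $X\in\base$.
\end{theorem}

\begin{proof}
Put $q=\sqrt{2\op\alpha}$. If $q=1$, then $T=0$ and $X=\alpha\otimes\beta$, so assume $q<1$. By local unitary invariance, take $\alpha=\sum_i\alpha_i\ket i\bra i$. The inputs will be
\[
\psi_z=\sum_i\sqrt{\alpha_i}\,z_i\ket i,\qquad P_z=P_{\psi_z},\qquad\E[P_z]=\alpha .
\]

\emph{Step 1: the coefficients.} Let $\cK$ be the space of operators $N$ on $B$ with $\Tr[N\beta^{1/2}]=0$, with the Hilbert--Schmidt inner product. Call a tuple $y$ of maps $\HA\to\cK$ \emph{centred} if $\sum_i\sqrt{\alpha_i}\,y_i\ket i=0$. Define $x_i\ket j=T_{ij}$. By \eqref{eq:orthogonal}, these maps take values in $\cK$ and form a centred tuple. Moreover,
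\[
\sum_ix_i^\dagger x_i=\Tr_B[T^\dagger T],\qquad
\Bigl\lVert\sum_ix_ix_i^\dagger\Bigr\rVert_{\mathrm{op}}
=\max_{\hs N=1}\sum_{ij}|\Tr[N^\dagger T_{ij}]|^2=\mu(X)^2 .
\]
The hypothesis therefore says that $\nu(x)\le1-q$.

\emph{Step 2: annihilating the input.} Let $y$ be any centred tuple, and let $U_z$ be its lifting from Lemma~\ref{lem:lifting}. The map $U_z(\one-P_z)$ annihilates $\psi_z$ and has norm at most $\nu(y)$. With $w_z=U_z\psi_z$, the error in its coefficients is
\[
y_i'=y_i-\E[z_iU_z(\one-P_z)]=\E\bigl[z_iw_z\bra{\psi_z}\bigr],
\qquad y_i'\ket j=\sqrt{\alpha_j}\;\E[z_i\bar z_jw_z].
\]
Since $y$ is centred, $\E[w_z]=\sum_i\sqrt{\alpha_i}\,y_i\ket i=0$. Hence $y_i'\ket i=0$ for all $i$, and $y'$ is centred. For unit vectors $\chi\in\HA$ and $N\in\cK$, Bessel's inequality for our two orthonormal families gives
\begin{align*}
\sum_i\norm{y_i'\chi}^2&\le\E\bigl[\norm{w_z}^2|\langle\psi_z|\chi\rangle|^2\bigr]\le\op\alpha\,\nu(y)^2,\\
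\sum_i\norm{(y_i')^\dagger N}^2&=\sum_{i\ne j}\alpha_j\bigl|\E[z_i\bar z_j\langle N,w_z\rangle]\bigr|^2\le\op\alpha\,\nu(y)^2 .
\end{align*}
Thus $\nu(y')\le q\,\nu(y)$. Start from $y=x$, iterate, and sum the resulting maps. This gives $V_z\colon\HA\to\cK$ with
\begin{equation}\label{eq:V}
V_z\psi_z=0,\qquad\E[z_iV_z]=x_i,\qquad\op{V_z}\le\frac{\nu(x)}{1-q}\le1 .
\end{equation}

\emph{Step 3: the channels.} Define
\[
D_z=\sum_j\ket{\psi_z}\bra j\otimes(V_z\ket j)\beta^{1/2},\qquad
J_z=\one\otimes\beta+D_z+D_z^\dagger .
\]
We have $\Tr_B[D_z]=0$ by the definition of $\cK$, and $D_z=P_zD_z(\one-P_z)$ by \eqref{eq:V}. Apply Lemma~\ref{lem:completion} to $C=J_z^\TA$ and $\Pi=P_z^T$. Here $C_{00}=\Pi\otimes\beta$ and $C_{10}=D_z^\TA$, so
\[
\Tr_B[C_{10}C_{00}^{-1}C_{01}]
=\sum_{jk}\ket j\bra k\,\Tr[(V_z\ket j)(V_z\ket k)^\dagger]=(V_z^\dagger V_z)^T .
\]
This has norm at most one. Hence $P_zJ_z=P_z\otimes\beta+D_z$ belongs to $\baseL$. So does its average,
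\[
\E[P_zJ_z]=\alpha\otimes\beta+\sum_{ij}\sqrt{\alpha_i}\,\ket i\bra j\otimes T_{ij}\beta^{1/2}=X .\qedhere
\]
\end{proof}

\begin{example}[isotropic states]\label{ex:isotropic}
For $\omega_\lambda=\lambda\Phi_d+(1-\lambda)\one/d^2$ with $0\le\lambda\le1$, we have $\widehat T=d\,\omega_\lambda$, and so
\[
\mu(\omega_\lambda)=\lambda,\qquad\hat\kappa(\omega_\lambda)^2=\frac{1+(d^2-1)\lambda^2}{d}.
\]
The criterion applies up to $\lambda=(1-o(1))/\sqrt d$. This agrees asymptotically with the exact boundary in \cite[Theorem~3.14]{Hoo26b}.
\end{example}

\section{Random states and the sharp threshold}

A Gaussian matrix will mean one with independent standard complex Gaussian entries, normalized by $\E|g|^2=1$. A random state with environment dimension $s$ can be written as
\[
\omega=\frac W{\Tr[W]},\qquad W=GG^\dagger=\sum_{ij}\ket i\bra j\otimes G_iG_j^\dagger,
\]
where $G$ is an $ab\times s$ Gaussian matrix with $b\times s$ blocks $G_1,\dots,G_a$. Asymptotic estimates below hold with probability tending to one. We use two standard Gaussian estimates, proved in Appendix~\ref{app:gaussian}.

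\begin{theorem}[sharp threshold]\label{thm:threshold}
Let $a,b\to\infty$ with $a=o(b^2)$, and let $s/b\to c\in[0,\infty]$. Then
\[
\dist_1(\omega,\base)\longrightarrow2\max\{0,1-\sqrt c\}\quad\text{in probability}.
\]
If $c>1$, then with probability tending to one $\omega$ satisfies the criterion \eqref{eq:preview} and lies in $\base$.
\end{theorem}

\begin{proof}
The law of large numbers, and Lemma~\ref{lem:quadratic} applied to $G^\dagger$ with $\eta=a^{-1/2}$ and $u=b$, give
\begin{equation}\label{eq:W}
\Tr[W]=(1+o(1))\,abs,\qquad\op W\le(1+o(1))\,ab+o(as).
\end{equation}

\emph{Membership and the upper bound.} The distance is at most $2$ because $\base$ contains states. So assume $c>0$. Then $a/(bs)\to0$ and $b/(as)\to0$. Reshape $G$ as an $a\times bs$ matrix and as a $b\times as$ matrix. Lemma~\ref{lem:quadratic} gives
\begin{equation}\label{eq:flat}
\op{a\alpha-\one}=o(1),\qquad\op{b\beta-\one}=o(1).
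\end{equation}
By Lemma~\ref{lem:parameters}(i) and \eqref{eq:W}, $\kappa(\omega)^2\le(1+o(1))\,b\op\omega\le1/c+o(1)$. To bound $\mu$, write
\[
\omega-\alpha\otimes\beta=\frac{W-s\one}{\Tr[W]}+\Bigl(\frac{s\one}{\Tr[W]}-\alpha\otimes\beta\Bigr).
\]
The second term has operator norm $o(1/(ab))$, and hence Hilbert--Schmidt norm $o(1/\sqrt{ab})$. Lemma~\ref{lem:realignment} bounds the first. Therefore
\[
\mu(\omega)\le\op{\alpha^{-1/2}}\op{\beta^{-1/2}}\sch{\omega-\alpha\otimes\beta}
=O\Bigl(\frac{a+b}{\sqrt{abs}}\Bigr)+o(1)=o(1).
\]
Also $\op\alpha=o(1)$. Theorem~\ref{thm:criterion} now gives $t\omega+(1-t)\alpha\otimes\beta\in\base$ for every fixed $0\le t<\sqrt c$. If $c>1$, take $t=1$. Otherwise the distance is at most $2(1-t)$, and we let $t$ increase to $\sqrt c$.

\emph{A bound on product vectors.} Assume $c<1$, so that eventually $s\le b$. Fix $0<\eta<1/4$ and put $u=3(a+b)\ln(3/\eta)$. Consider fixed unit vectors $\psi,\phi$. By unitary invariance of the law of $G$, take $\psi=\ket1$. Then
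\[
\norm{W^\TA(\psi\otimes\phi)}^2=\sum_j\norm{G_1G_j^\dagger\phi}^2
\le\op{G_1}^4+\sum_{j\ge2}\norm{G_1g_j}^2,
\]
where the $g_j=G_j^\dagger\phi$ are Gaussian vectors, independent of each other and of $G_1$. Apply Lemma~\ref{lem:quadratic} three times, the last time conditionally on $G_1$ and with $M=\one_{a-1}\otimes G_1^\dagger G_1$. Outside an event of probability at most $6e^{-u}$,
\begin{gather*}
\op{G_1}^2=O_\eta(a+b),\qquad\hs{G_1}^2\le(1+\eta)bs+O_\eta(a+b),\\
\sum_{j\ge2}\norm{G_1g_j}^2\le(1+\eta)\,a\hs{G_1}^2+O_\eta(a+b)\op{G_1}^2 .
\end{gather*}
Hence $\norm{W^\TA(\psi\otimes\phi)}\le(1+\eta)\sqrt{abs}+O_\eta(a+b)$. The two unit spheres have $\eta$-nets with at most $(3/\eta)^{2(a+b)}$ pairs of points, so this bound holds for all such pairs with probability tending to one. By bilinearity, passing from the nets to the spheres costs a factor $(1-2\eta)^{-1}$.

\emph{The lower bound.} Lemma~\ref{lem:witness}(i) now gives, for all $X\in\base$ at once,
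\[
\frac{\Tr[WX]}{ab}\le\frac{1+\eta}{1-2\eta}\sqrt{\frac sb}
+O_\eta\Bigl(\frac{\sqrt a}b+\frac1{\sqrt a}\Bigr)
=\frac{1+\eta}{1-2\eta}\sqrt c+o(1).
\]
Since $\omega$ has rank at most $s$, we also have $\Tr[W\omega]\ge\Tr[W]/s=(1+o(1))ab$. Finally, $W\succeq0$ and $\omega-X$ is traceless, so \eqref{eq:W} gives
\[
\Tr[W(\omega-X)]\le\tfrac12\op W\trn{\omega-X}\le(\tfrac12+o(1))\,ab\,\trn{\omega-X}.
\]
Combine these three estimates and let $\eta\to0$.
\end{proof}

\begin{remark}[direction of time]
The threshold depends on the output dimension only. If $b=4a$ and $s=2a$, then $\omega$ is typically a mixture of stotes from $B$ to $A$. Its distance from the mixtures of stotes from $A$ to $B$ tends to $2-\sqrt2$.
\end{remark}

For larger environments a bounded number of terms suffices. We use a theorem of Aubrun \cite{Aub12}, in the form given by Fukuda and {\'S}niady \cite[Theorems~3.1 and~3.2]{FS13}. Suppose that $a,b\to\infty$ at comparable rates and that $ab/s\to\gamma\in(0,\infty)$. Then the empirical spectral distribution of $W^\TA/s$ converges in probability to the semicircle law $\mathrm{SC}_\gamma$ with mean $1$ and variance $\gamma$, and its extreme eigenvalues converge to $1\pm2\sqrt\gamma$.

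\begin{theorem}[number of stotes]\label{thm:five}
Let $a=b=d\to\infty$ and $s/d^2\to c\in(0,\infty)$. With probability tending to one:
\begin{itemize}
\item[(i)] $\omega$ is a mixture of $\lfloor4/c\rfloor+1$ stotes;
\item[(ii)] every decomposition of $\omega$ into stotes has at least $0.7/c$ terms, and at least two if $c<4$.
\end{itemize}
In particular, at $c=1$, the mixtures of five stotes have relative volume tending to one among all states, and the single stotes have relative volume tending to zero.
\end{theorem}

\begin{proof}
Put $m=\lfloor4/c\rfloor+1$, $\gamma=1/(mc)<1/4$ and $Y=W^\TA/s$. The cited theorem gives $\op Y=O(1)$. Lemma~\ref{lem:quadratic} gives $\op W=O(s)$ and \eqref{eq:flat}. Partition the basis of $\HA$ into $m$ sets of size $d/m+O(1)$, with projections $\Pi_1,\dots,\Pi_m$.

\emph{Step 1: the completion condition for $Y$.} Fix one of the sets, $I$, and form the blocks of $Y$ with respect to its projection. The cited theorem applies to $Y_{00}$ with variance $\gamma$. Hence $Y_{00}\succ0$, $\op{Y_{00}^{-1}}=O(1)$, and
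\begin{equation}\label{eq:stieltjes}
\frac1s\Tr[Y_{00}^{-1}]\longrightarrow\gamma\int\frac{d\mathrm{SC}_\gamma(t)}t
=\frac{1-\sqrt{1-4\gamma}}2<\frac12 .
\end{equation}
Condition on $(G_i)_{i\in I}$. For a $d\times s$ matrix $Z$, put $\Lambda(Z)=s^{-1}\sum_{i\in I}\ket i\otimes ZG_i^\dagger$. Define a positive operator $M$ on the Hilbert space of such matrices by
\[
\langle Z,MZ'\rangle=d^{-1}\Tr[\Lambda(Z)^\dagger Y_{00}^{-1}\Lambda(Z')].
\]
For $j\notin I$, the $j$th block column of $Y_{01}$ is $\Lambda(G_j)$. So $d^{-1}\Tr_B[Y_{10}Y_{00}^{-1}Y_{01}]$ has entries $\langle G_j,MG_{j'}\rangle$ with $j,j'\notin I$, and these $G_j$ are independent of $M$. Since $\op{\sum_{i\in I}G_i^\dagger G_i}\le\op W$, we have $\op M=O(1/(ds))$. For Gaussian $Z$, \eqref{eq:flat} gives
\[
\E_Z[\Lambda(Z)\Lambda(Z)^\dagger]
=s^{-2}\sum_{i,i'\in I}\Tr[G_i^\dagger G_{i'}]\,\ket i\bra{i'}\otimes\one
\preceq(1+o(1))\frac ds\one .
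\]
By \eqref{eq:stieltjes}, $\Tr[M]=\E_Z\langle Z,MZ\rangle\le\frac12+o(1)$. Lemma~\ref{lem:quadratic} with $u=d$ and $\eta=1/d$ now yields
\begin{equation}\label{eq:half}
\op{d^{-1}\Tr_B[Y_{10}Y_{00}^{-1}Y_{01}]}\le\tfrac12+o(1).
\end{equation}

\emph{Step 2: correcting the marginal.} Let $C$ be given by \eqref{eq:lyapunov} with $X=\omega$. Then $(d\alpha^T)\star(dC)=d^2\omega^\TA=(1+o(1))Y$. By \eqref{eq:flat}, Jordan multiplication by $d\alpha^T$ is within $o(1)$ of the identity map for the operator norm. Hence $\op{dC-Y}=o(1)$. Write
\begin{equation}\label{eq:m-terms}
\omega=\sum_{l=1}^m(\alpha^{1/2}\Pi_l\alpha^{1/2})\star C^\TA .
\end{equation}
The support projection of $(\alpha^{1/2}\Pi_l\alpha^{1/2})^T$ is within $o(1)$ of $\Pi_l$. It therefore equals $U\Pi_lU^\dagger$ for a unitary $U$ on $A$ with $\op{U-\one}=o(1)$, and $\op{d\,U^\dagger CU-Y}=o(1)$. The norms of $Y$ and $Y_{00}^{-1}$ are bounded, and $d^{-1}\Tr_B$ contracts the operator norm. So positivity of $Y_{00}$ and \eqref{eq:half} remain true with $d\,U^\dagger CU$ in place of $Y$. This verifies the hypotheses of Lemma~\ref{lem:completion} for $C$ and $U\Pi_lU^\dagger$. Each term of \eqref{eq:m-terms} is thus a positive multiple of a stote, which proves (i).

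\emph{Step 3: the lower bound.} We have $d\Tr[\alpha^2]\to1$ and $\trn{\omega^\TA}\to\ell:=\int|t|\,d\mathrm{SC}_{1/c}(t)$. By Lemma~\ref{lem:witness}(ii), at least $\ell^2-o(1)$ terms are needed. The law $\mathrm{SC}_{1/c}$ has median $1$, so $\ell\ge\int|t-1|\,d\mathrm{SC}_{1/c}(t)=8/(3\pi\sqrt c)$ and $\ell^2>0.7/c$. If $c<4$, it has mean $1$ and puts mass on the negative axis, so $\ell>1$.
\end{proof}

\section{Tensor powers and conditional entropy}

For $s\ll ab$, a random state has $H(A|B)\approx\log_2(s/b)$, which changes sign at the threshold of Theorem~\ref{thm:threshold}. The same quantity governs tensor powers of an arbitrary state. Here $\base$ refers to the bipartition $A^n{:}B^n$, and $E_D$ is the entanglement distillable by local operations and classical communication (LOCC).

\begin{theorem}[many copies]\label{thm:entropy}
Let $\omega$ be a bipartite state.
\begin{itemize}
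\item[(i)] If $H(A|B)>0$, there are states $\omega_n\in\base$ with $\trn{\omega^{\otimes n}-\omega_n}\le2^{-\Omega(n)}$.
\item[(ii)] If $E_D(\omega)>H(A)/2$, then $\dist_1(\omega^{\otimes n},\base)\to2$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\delta>0$ and $L\in\{A,B,AB\}$, let $\Pi_L$ be the spectral projection of $\omega_L^{\otimes n}$ for the interval $[2^{-n(H(L)+\delta)},2^{-n(H(L)-\delta)}]$. Its rank is at most $2^{n(H(L)+\delta)}$. By Hoeffding's inequality, its probability is $1-2^{-\Omega(n)}$.

(i) Take $\delta=H(A|B)/8$, and let $\omega'$ be the normalization of $(\Pi_A\otimes\Pi_B)\Pi_{AB}\,\omega^{\otimes n}(\Pi_A\otimes\Pi_B)$. The gentle measurement lemma gives $\trn{\omega'-\omega^{\otimes n}}\le2^{-\Omega(n)}$. We may work on $\operatorname{ran}\Pi_A\otimes\operatorname{ran}\Pi_B$, by Section~\ref{sec:notation}. Mix $\omega'$ with weight $2^{-n\delta}$ of the maximally mixed state on this space. Call the result $\xi$, with marginals $\xi_A,\xi_B$. Mixing does not increase the largest eigenvalue of the state or of its marginals, and it bounds the marginals from below. For large $n$,
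\begin{align*}
\op\xi&\le2\cdot2^{-n(H(AB)-\delta)},&\op{\xi_A^{-1}}&\le2^{n(H(A)+2\delta)},\\
\op{\xi_A}&\le2\cdot2^{-n(H(A)-\delta)},&\op{\xi_B^{-1}}&\le2^{n(H(B)+2\delta)}.
\end{align*}
Lemma~\ref{lem:parameters} gives $\varepsilon:=\hat\kappa(\xi)\le2\cdot2^{-n\delta}$ and $\mu(\xi)\le1$. For $t=1-3\varepsilon$ we obtain
\[
t\sqrt{\mu(\xi)^2+\kappa(\xi)^2}+\sqrt{2\op{\xi_A}}\le t+\varepsilon+\sqrt2\,\varepsilon\le1 .
\]
By Theorem~\ref{thm:criterion}, the state $\omega_n=t\xi+(1-t)\xi_A\otimes\xi_B$ lies in $\base$. Each of the three modifications of $\omega^{\otimes n}$ is exponentially small.

(ii) Choose $R$ and $\delta>0$ with $H(A)+\delta<2R<2E_D(\omega)$, and let $D=\lceil2^{nR}\rceil$. There are LOCC channels $\Lambda_n$ such that $K_0=\Lambda_n^*(\Phi_D)$ satisfies $0\preceq K_0\preceq\one$ and $\Tr[K_0\,\omega^{\otimes n}]\to1$. As observed by Rains \cite{Rai01}, $\op{K_0^\TA}\le\op{\Phi_D^\TA}=1/D$, because $T_A\circ\Lambda_n^*\circ T_A$ is positive and unital. All these properties pass to $K=\Pi_AK_0\Pi_A$, the limit by gentle measurement. For $X\in\base$, Lemma~\ref{lem:witness}(i) gives $\Tr[KX]\le2^{n(H(A)+\delta)/2}/D\to0$. Hence $\trn{\omega^{\otimes n}-X}\ge2\Tr[K(\omega^{\otimes n}-X)]\ge2-o(1)$, uniformly in $X$.
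\end{proof}

The two parts meet on the erasure states $(1-p)\Phi_d+p\,(\one/d)\otimes P_e$, where $e$ is an orthogonal flag. These have $H(A|B)=(2p-1)\log_2d$ and $E_D\ge(1-p)\log_2d$. The distance therefore tends to $0$ for $p>1/2$ and to $2$ for $p<1/2$.

\begin{corollary}[optimality of the entropic threshold]\label{cor:optimal}
For every state with $H(A|B)<0$ there is a state $\xi$, possibly in other dimensions, that has the same $H(A)$, $H(B)$ and $H(AB)$ and satisfies $\dist_1(\xi^{\otimes n},\base)\to2$.
\end{corollary}

\begin{proof}
Let $h=\frac12(H(A)+H(B)-H(AB))$. Then $H(A)/2<h\le\min\{H(A),H(B)\}$, by the hypothesis and the Araki--Lieb inequality. Let $\xi$ be the tensor product of a pure state with entanglement entropy $h$ and local states with entropies $H(A)-h$ and $H(B)-h$. It has the required entropies, and entanglement concentration \cite{BBPS96} gives $E_D(\xi)\ge h$. Apply Theorem~\ref{thm:entropy}(ii).
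\end{proof}

\begin{corollary}[exact activation]\label{cor:activation}
Let $\omega$ be a state with positive definite marginals, $\mu(\omega)<1$ and $\hat\kappa(\omega)<1$. Then $\omega^{\otimes n}\in\base$ for all sufficiently large $n$. In particular, the two-qubit isotropic states with $1/2<\lambda<1/\sqrt3$ lie outside $\base$, while all their sufficiently high tensor powers lie inside.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:parameters}, the left side of the inequality in \eqref{eq:preview} tends to $\mu(\omega)<1$ along tensor powers. Example~\ref{ex:isotropic} verifies the hypotheses for $d=2$ and $\lambda<1/\sqrt3$. On the other hand, $\Tr[\Phi_2X]\le5/8$ for every two-qubit $X\in\base$ \cite[Theorem~3.14]{Hoo26b}, whereas $\Tr[\Phi_2\omega_\lambda]=(1+3\lambda)/4$.
\end{proof}

The next example shows that Theorem~\ref{thm:entropy}(i) has no converse valid for every individual state.

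\begin{example}[negative conditional entropy inside the cone]\label{ex:negative}
Let $A=A_1A_2$ and $B=B_1B_2$, with all four factors of dimension $d$. Tensor products are ordered as $A_1B_1\otimes A_2B_2$. Put $\tau=\one/d^2$ and $\lambda=1/(2\sqrt d)$. For large $d$, the following operators lie in $\baseL$.
\begin{itemize}
\item $\tau\otimes\Phi_d$. Take the input $\Phi_d$ on $A_1A_2$. The channel sends $A_1$ to $B_2$, discards $A_2$ and prepares $\one/d$ on $B_1$. Average the left product over unitary conjugations of $A_1$.
\item $S/d$, from the identity channel with maximally mixed input, and $\omega_\lambda$, by Example~\ref{ex:isotropic}.
\item $\Theta=\bigl(2\,\one-(d-1)S\bigr)/(d(d+1))$. The input $P_\psi$ and conjugation by $2P_\psi-\one$ have left product $2P_\psi\otimes P_\psi-(P_\psi\otimes\one)S$. Its average over $\psi$ is $\Theta$.
\end{itemize}
Now
\[
\lambda d\,(\tau\otimes\Phi_d)+\frac Sd\otimes\omega_\lambda+(1-\lambda)\frac{d+1}{d-1}\,\Theta\otimes\tau
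=\frac\lambda d(\one+S)\otimes\Phi_d+\frac{2d(1-\lambda)}{d-1}\,\tau\otimes\tau .
\]
After normalization, this is a state $\xi\in\baseL$ of the form
\[
\xi=(1-q)\frac{\one+S}{d(d+1)}\otimes\Phi_d+q\,\tau\otimes\tau,\qquad q=O(d^{-1/2}).
\]
It has $H(B)=2\log_2d$ and $H(AB)\le\log_2(d(d+1)/2)+o(1)$, so $H(A|B)\le-1+o(1)$. Nevertheless $\xi^{\otimes n}\in\base$ for every $n$, since $\baseL$ is closed under tensor products.
\end{example}

\section{Open problems}

(1)~\emph{The reduction criterion.} Does $0\preceq\omega\preceq\one_A\otimes\beta$ imply $\omega\in\base$? This condition holds for all undistillable states \cite{HH99}. A positive answer would be an exact single-copy counterpart of Theorem~\ref{thm:entropy}(i).

(2)~\emph{The exact many-copy region.} Theorem~\ref{thm:entropy} does not decide the states with $H(A|B)\le0$ and $E_D\le H(A)/2$. By Corollary~\ref{cor:optimal} and Example~\ref{ex:negative}, a complete criterion must use more than the three entropies.

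(3)~\emph{Fewer terms.} A typical state needs between two and five stotes. What is the true number? Theorem~\ref{thm:five} gives exactly two when $2<c<4$.

(4)~\emph{Other dimensions.} What happens to exact membership inside the window $s=(1+o(1))b$? Where is the threshold when $a$ is fixed, or when $a$ is at least of order $b^2$?

\appendix
\section{Gaussian estimates}\label{app:gaussian}

The constants $c_0,c_1,c_2$ are absolute.

\begin{lemma}[Gaussian quadratic forms]\label{lem:quadratic}
Let $Z$ be a Gaussian matrix with $n$ rows, let $M\succeq0$ be fixed, and let $0<\eta<1$ and $u\ge0$. With probability at least $1-2e^{-u}$,
\[
\op{ZMZ^\dagger-\Tr[M]\one}\le\eta\Tr[M]+c_0\eta^{-1}(n+u)\op M .
\]
\end{lemma}

\begin{proof}
For a unit vector $v$, the variable $\bra vZMZ^\dagger\ket v$ is a sum of independent mean-one exponential variables, weighted by the eigenvalues of $M$. By Bernstein's inequality \cite[Theorem~2.8.2]{Ver18}, it is within $O(\hs M\sqrt t+\op M\,t)$ of $\Tr[M]$ with probability at least $1-2e^{-t}$. Take $t=u+2n\ln9$ and a union bound over a $1/4$-net with at most $9^{2n}$ points. Such a net determines the norm of a Hermitian matrix within a factor of two. Finally use $\hs M^2\le\Tr[M]\op M$ and the arithmetic--geometric mean inequality.
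\end{proof}

The second estimate uses the decoupling and moment argument for Gaussian quantum expanders; see Pisier \cite{Pis14}.

\begin{lemma}[realigned Wishart matrices]\label{lem:realignment}
With probability at least $1-4^{-(a+b)}$, we have $\sch{W-s\one}\le c_1\sqrt s\,(a+b)$.
\end{lemma}

\begin{proof}
Reshape the columns of $G$ as $a\times b$ matrices $Z_1,\dots,Z_s$. Let $Z'$ be an independent copy of this tuple, and put $F(Z,Z')=\sum_eZ_e\otimes\overline{Z_e'}$. Regrouping indices shows that $\sch{W-s\one}=\op{F(Z,Z)-\E F(Z,Z)}$. Let $p=a+b$. Jensen's inequality and the law-preserving substitution $(Z,Z')\mapsto(Z+Z',Z-Z')/\sqrt2$ give
\begin{align*}
\E\sch{W-s\one}^{2p}&\le\E\op{F(Z,Z)-F(Z',Z')}^{2p}\\
&=\E\op{F(Z,Z')+F(Z',Z)}^{2p}\le4^p\,\E\Tr[(FF^\dagger)^p],
\end{align*}
where $F=F(Z,Z')$. For $\mathbf e\in\{1,\dots,s\}^{2p}$, let $w(\mathbf e)=\E\Tr[Z_{e_1}Z_{e_2}^\dagger\cdots Z_{e_{2p-1}}Z_{e_{2p}}^\dagger]$. Wick's formula gives $0\le w(\mathbf e)\le w_*:=\E\Tr[(Z_1Z_1^\dagger)^p]$. Since $\sum_eZ_e$ has the law of $\sqrt s\,Z_1$, we also have $\sum_{\mathbf e}w(\mathbf e)=s^pw_*$. Hence
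\[
\E\Tr[(FF^\dagger)^p]=\sum_{\mathbf e}w(\mathbf e)^2\le s^pw_*^2 .
\]
By Lemma~\ref{lem:quadratic}, $\op{Z_1}^2=O(p+u)$ outside an event of probability at most $2e^{-u}$. Integrating this tail gives $w_*\le a\,\E\op{Z_1}^{2p}\le(c_2p)^p$. Markov's inequality proves the claim with $c_1=4c_2$.
\end{proof}

\end{document}
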